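# Amplify or Tie: Sharp Lower Bounds for Nonlinear, Scale-Stable Mixture-of-Experts Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximally Scale-Stable Parameterization (MSSP) of Vankadara et al. keeps the average of $M$ experts from vanishing at initialization in one of two ways. It amplifies narrow experts by $\sqrt M$, and it makes wide experts identical. We ask whether a better initialization could do without both.

We consider soft-routed blocks of width $N$ and expert width $N_e$ on Gaussian inputs, with arbitrary correlations among the block's weights. We assume that the linearized first SGD step is stable and that neurons have the usual normalization. We prove that the nonlinear part of the output has mean square $O(A^2/M+\tau)$, where $A$ is the size of an expert's output and $\tau$ measures how strongly neurons are shared across experts. We also prove that an output variance of order one requires $A=\Omega(\sqrt{N/N_e})$. For blocks that stay nonlinear at initialization, the $\sqrt M$ divergence of narrow experts is therefore unavoidable, and bounded wide experts need a tying index of the same order as in MSSP. Explicit constructions from Latin squares show that the constants in both inequalities are optimal.

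For arbitrary top-$K$ routers, order-one correlation with a centered Lipschitz map requires experts of size $\Omega\big(\sqrt{N/(N_e+\log(M/K))}\big)$. For spectrally bounded blocks with bounded Lipschitz activations, we extend the tying bound to top-$K$ routing and to depth. For such blocks, a polynomially small nonlinear output also forces a logarithmic delay in full-batch training on XOR from a zero readout.

## 1 Introduction

A Mixture-of-Experts (MoE) block averages many small networks. If these are centered, independent and of unit size, the average vanishes as their number grows. Vankadara et al. (2026) trace poor learning-rate transfer and delayed learning under the Maximal Update Parameterization ($\mu$P) to this cancellation. Their MSSP removes it by two different interventions.

Each intervention has a cost. For narrow experts, the output weights are amplified, so every expert's output diverges as $\sqrt M$. The authors call this divergence unavoidable and list it as a limitation. For wide experts, all experts start as copies of a single network.

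Their derivation is heuristic and compares Gaussian initializations that are either independent or fully shared. Many other choices exist. Experts could share one matrix only, use low-rank or sparse weights, align their output weights with their input weights or the router, or follow a combinatorial design. This leads to the question of this paper:

> *Can any stable initialization keep an MoE block nonlinear without amplifying its experts or tying them together?*

**Main Contributions.** All results concern Gaussian block inputs, as produced by a Gaussian embedding that is independent of the block.

- **Amplify or tie.** Two inequalities, valid for every choice of weights in a soft-routed block, answer the question in the negative. Stability enters only through the linearized first SGD step (Result 1).
- **Sharpness.** Explicit blocks attain both inequalities, and neither constant can be improved. The extremal experts use a sparse form of tying built from Latin squares (Result 2).
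- **Sparse routing.** We determine how far a top-$K$ router can lower the expert size needed to correlate with a Lipschitz map. Routing is worth about $\log(M/K)$ extra neurons per expert. For spectrally bounded blocks with bounded activations, the tying bound also extends to $M/K\to\infty$ (Result 3).
- **Depth and training.** Assume spectral bounds and a bounded Lipschitz activation. Independent isotropic layers with $1/L$ residual scaling then give an asymptotically affine network, whatever is done inside each layer (Result 4). A small nonlinear output delays full-batch gradient descent and Adam on XOR when the readout starts at zero (Result 5).

**Closest earlier work.** For i.i.d. initializations of residual networks, Chizat (2025) identifies the largest scale compatible with maximal local updates. That scale corresponds to the amplification in MSSP. Jiang et al. (2026) derive an MoE parameterization with independent experts. These works analyze particular initialization laws, whereas our main bounds cover all weights. Appendix A gives further discussion and credits the tools we use.

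## 2 Setting: Architecture and Stability

**Norms.** We write $|z|$ for the Euclidean norm and $\|z\|$ for the RMS norm. For matrices, $|W|_F$ and $|W|_2$ are the Frobenius and spectral norms, and $\|W\|_{\rm op}$ is the RMS-to-RMS operator norm. Uniform averages are written $\operatorname{avg}$. Throughout, $X\sim\mathcal N(0,I_N)$ and $Z\sim\mathcal N(0,1)$. Weights are held fixed unless stated otherwise.

**MoE architecture.** With the sigmoid $\sigma$ and router rows $q_i$, the soft-routed block is
$$F(h)=\frac1M\sum_{i=1}^M F_i(h),\qquad F_i(h)=\sigma(q_i\cdot h)\,W^{{\rm out},i}\varphi(W^{{\rm in},i}h).$$
The activation $\varphi$ is non-constant and locally Lipschitz, with polynomially bounded derivative. Following Vankadara et al., *Regime II* is $N\asymp M\to\infty$ with $N_e$ fixed, and *Regime III* is $N\asymp N_e\asymp M\to\infty$.

Index the $H=MN_e$ hidden neurons by $j$, and let $i(j)$ be the expert of neuron $j$. Let $v_j\ne0$ be its row of $W^{{\rm in},i(j)}$, and let $u_j$ be $N_e$ times its column of $W^{{\rm out},i(j)}$. Put
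$$f_j(h)=\sigma(q_{i(j)}\cdot h)\varphi(v_j\cdot h),\qquad \dot f_j(h)=\sigma(q_{i(j)}\cdot h)\varphi'(v_j\cdot h).$$
Then $F=\operatorname{avg}_j u_jf_j$.

**Signal and amplitude.** For a function $g$ of $X$, let $g^{\ge2}$ be $g$ minus its best affine approximation in $L^2$. The *signal*, the *nonlinear signal* and the *expert amplitude* are given by
$$S^2=\mathbb E\|F(X)-\mathbb EF(X)\|^2,\qquad S_{\rm nl}^2=\mathbb E\|F^{\ge2}(X)\|^2,\qquad A^2=\operatorname{avg}_i\mathbb E\|F_i(X)\|^2 .$$
Gates are at most one, so a lower bound on $A$ also applies to the ungated expert outputs.

We also set
$$\nu=\max_j\ \mathbb E(f_j^{\ge2})^2\big/\,\mathbb E\dot f_j^2 .$$
Under the usual normalization, $\frac12\le|v_j|\le2$ and $|q_i|\le2$, this is bounded by a constant depending only on $\varphi$ (Appendix B).

**Tying index.** Neuron $j$ reads the subspace $\mathcal V_j=\operatorname{span}(q_{i(j)},v_j)$. The *overlap* $\rho(\mathcal V,\mathcal V')$ is the largest inner product between unit vectors of the two subspaces. With $\rho_{jj'}=\rho(\mathcal V_j,\mathcal V_{j'})$, define
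$$\tau^2=N\operatorname{avg}_{j,j'}\ \rho_{jj'}^4\,\mathbf 1\{i(j)\ne i(j')\}.$$
Identical Gaussian experts with independent router rows have $\tau^2\approx N/N_e$, which is of order one in Regime III. Independent isotropic experts have $\mathbb E\tau^2\le48/N$ (Lemma B.3).

**The first SGD step.** Place the block between an embedding $h=W^1x$ and a readout $\hat y=\langle w,F(h)\rangle/N$ with $w\sim\mathcal N(0,I_N)$. Give each weight matrix $W$ the learning rate $\eta\gamma_W$:

| $W$ | embedding | router | $W^{{\rm in},i}$ | $W^{{\rm out},i}$ | readout $w^\top/N$ |
|---|---|---|---|---|---|
| $\gamma_W$ | $N$ | $M/N$ | $MN_e/N$ | $MN/N_e$ | $1/N$ |

These are the SGD scalings of $\mu$P and MSSP in both regimes.

Let $J$ be the Jacobian of $F$ and $\chi$ the derivative of the loss. A step on the embedding moves $h$ by $-\eta\chi|x|^2J^\top w$. A step on the first expert layer moves the $j$-th preactivation by $-\eta\chi\|h\|^2\dot f_j\langle u_j,w\rangle/N$. Drop the order-one scalar prefactors. To first order, the block output then moves by $JJ^\top w$ and by $\Gamma w$ respectively, where
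$$\Gamma=\tfrac1N\operatorname{avg}_j\dot f_j^2\,u_ju_j^\top .$$
These correspond to the two propagating aggregates of Vankadara et al., with the router path included in the first. Their mean squares at $h=X$ are
$$G_1^2=\tfrac1N\mathbb E|JJ^\top|_F^2,\qquad G_2^2=\tfrac1N\mathbb E|\Gamma|_F^2 .$$

> **Desideratum 1 (Stable first step).** $G_1,G_2=O(1)$.

A smaller learning rate cannot repair a violation. The two hidden updates have mean squares $\mathbb E\operatorname{tr}(JJ^\top)/N\le G_1$ and $\mathbb E\operatorname{tr}\Gamma/N\le G_2$. At any learning rate, the aggregate update thus exceeds the hidden update that causes it by a factor of at least $\sqrt{G_1}$ or $\sqrt{G_2}$, respectively.

> **Desideratum 2 (Nonlinear initial aggregate).** $S_{\rm nl}=\Omega(1)$.

Vankadara et al. require the initial aggregate to be of order one. Desideratum 2 is stronger, because it excludes aggregates that are asymptotically constant or linear. MSSP meets it, on average over the weights, for every non-affine $\varphi$. In Regime II, averaging $S_{\rm nl}^2$ over the output weights gives $\operatorname{avg}_j\mathbb E(f_j^{\ge2})^2$. In Regime III, the block is one dense network multiplied by a mean gate that tends to $\frac12$.

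**Regular blocks.** Some results use a spectral form of stability. A block is *$B$-regular* if
$$\Sigma_U:=\tfrac1N\operatorname{avg}_ju_ju_j^\top\preceq B^2I,\qquad N\operatorname{avg}_jv_jv_j^\top\preceq B^2I,\qquad N\operatorname{avg}_iq_iq_i^\top\preceq B^2I .$$
Equivalently, the three stacked linear maps have $\|\cdot\|_{\rm op}\le B$. In Regimes II and III, both $\mu$P and MSSP are $O(1)$-regular with high probability.

If a block is $B$-regular and $|\varphi|,|\varphi'|\le1$, then $\|F\|\le B$ and $F$ is $2B^2$-Lipschitz. Also $G_1\le4B^4$ and $G_2\le B^2$. With a zero router, the bounds on the Lipschitz constant and on $G_1,G_2$ need only $|\varphi'|\le1$.

## 3 Stable Nonlinear Blocks Must Amplify or Tie

> **Result 1 (Amplify or tie).** Every soft-routed block satisfies
> $$S_{\rm nl}^2\le\frac{A^2}{M}+\nu\,G_2\,\tau, \tag{1}$$
> $$S^3\le G_1\,A\sqrt{\frac{N_e}{N}}. \tag{2}$$

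Inequality (1) combines two facts. The nonlinear parts of two neurons have correlation at most $\rho^2$, so weak overlaps contribute very little. Output weights could make up for this only by being large and aligned, and such weights make the first SGD step diverge.

Inequality (2) is a rank bound. A stable block must spread its signal over $\Omega(N)$ directions, while each expert supplies at most $N_e$.

Now assume both desiderata and $\nu=O(1)$.

*Regime II.* Inequality (2) gives $A=\Omega(\sqrt M)$. The divergence in MSSP has the smallest possible order, and no pattern of weight sharing reduces it. This conclusion needs only $S=\Omega(1)$.

*Regime III.* Inequality (1) gives $A^2/M+\tau=\Omega(1)$. Experts of size $o(\sqrt M)$ therefore need a tying index of at least the order attained by identical experts.

This has a concrete meaning. Suppose that the mean squared cross-expert overlap is at most $\beta/N$. Splitting the average that defines $\tau^2$ at $\rho=\tau/\sqrt{2\beta}$ shows that the average neuron has at least $\tau^2H/(2N)$ partners in other experts with overlap above $\tau/\sqrt{2\beta}$. For bounded $\beta$, these are $\Omega(M)$ partners at constant overlap.

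*Intermediate widths.* If $N_e=o(N)$ and $A=o(\sqrt M)$, both interventions are needed at once: $A=\Omega(\sqrt{N/N_e})$ and $\tau=\Omega(1)$.

**Why (1) concerns the nonlinear part.** Take $N_e=N$, a zero router, independent Haar orthogonal matrices $W^{{\rm in},i}$, and $W^{{\rm out},i}=(W^{{\rm in},i})^\top$. This block is $1$-regular, with $A=O(1)$ and $\tau\to0$ in probability. Every expert has linear part $\frac12\mathbb E[Z\varphi(Z)]\,h$. A linear signal can therefore survive with neither intervention.

> **Result 2 (Both inequalities are sharp).** Let $n$ be prime, let $k\le n$ be a power of two, and put $N=kn$. Let $N_e$ divide $N$, let $1\le R\le n$ be an integer, and put $M=RN/N_e$.
>
> **(a)** Suppose that $\varphi$ is Lipschitz and $\mathbb E[\varphi(Z)(Z^2-1)]\ne0$, as for ReLU and GELU. There is a $3$-regular block with zero router and unit rows $v_j$, in which all distinct neurons have overlap at most $1/k$, and
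> $$\tau\le\frac1k,\qquad A^2\le C\frac N{N_e},\qquad S_{\rm nl}^2\ge c\Big(\frac1k+\frac1R\Big).$$
> Here $c,C>0$ depend only on $\varphi$.
>
> **(b)** Over all admissible activations, neither term on the right of (1), nor the right side of (2), can be multiplied by a constant smaller than one.

Since $A^2/M\le C/R$, part (a) matches (1) up to a constant throughout this parameter range. At $k=1$ it matches (2) at every expert width dividing $N$. The two MSSP interventions appear as the ends of one family: amplification at $N_e=R=1$, and tying at $N_e=N$, $k=1$.

For larger $k$, the construction uses overlap more efficiently than noisy copying does. Suppose that in Regime III each neuron overlaps by $\mu$ with one neuron of every other expert, and by $O(N^{-1/2})$ with the rest. Then $\tau=O(\mu^2+N^{-1/2})$, so (1) limits stable, bounded experts to $S_{\rm nl}^2=O(\mu^2)+o(1)$. The blocks of Result 2 reach $S_{\rm nl}^2=\Omega(\mu)$ with all overlaps at most $\mu=1/k$.

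## 4 Sparse Routing

Vankadara et al. leave increasing sparsity open. A sparse router might appear to offer a third intervention, since it can select experts whose outputs happen to agree. In this section
$$F(h)=\frac1K\sum_{i\in\mathcal K(h)}F_i(h),\qquad A_K^2=\mathbb E\,\frac1K\sum_{i\in\mathcal K(X)}\|F_i(X)\|^2,$$
where $|\mathcal K(h)|=K$. Put $p=K/M$. Let $\psi$ be the mean of a $\chi^2_{N_e}$ variable conditioned on its upper tail of probability $p$. Then $\psi\asymp N_e+\log(M/K)$, with universal constants.

> **Result 3 (Top-$K$ routing).**
>
> **(a)** For every measurable selection rule and every $1$-Lipschitz $\Phi:\mathbb R^N\to\mathbb R^N$ with $\mathbb E\Phi(X)=0$,
> $$\tfrac1N\mathbb E\langle F(X),\Phi(X)\rangle\le A_K\sqrt{\psi/N}. \tag{3}$$
> The constant is optimal. For fixed $N_e$ and $p$, as $N\to\infty$ and $K/N\to\infty$, there are random blocks with linear experts and constant gates such that $\mathbb E\|F(X)-X\|^2\to0$ and $\mathbb EA_K^2\sim N/\psi$. A linear router achieves this up to a universal factor in $A_K$.
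>
> **(b)** Let $\mathcal K(h)$ select the $K$ largest logits $q_i\cdot h$. Suppose that the weights are $B$-regular, $|q_i|=1$ and $|\varphi|\le1$. With $\bar A=\max_i\|W^{{\rm out},i}\|_{\rm op}$ and $\Lambda=M/K$,
> $$S_{\rm nl}^2\le4\bar A^2\Big(\frac1K+\frac{\Lambda B^2}N\Big)+2\Lambda B^2\tau . \tag{4}$$
> If all cross-expert overlaps are at most $1/\log(eM/K)$, then (4) also holds with $\Lambda=e^2\log^2(eM/K)$.

By (a), bounded experts of fixed width need $M/K=e^{\Omega(N)}$ to have order-one correlation with such a map $\Phi$. No load-balancing assumption is involved.

By (b), the alternative of Result 1 persists at every fixed active fraction, with $\bar A$ measuring expert size. Under the overlap condition, increasing sparsity weakens the tying bound only by a squared logarithm.

## 5 Consequences for Depth and Training

**Scaling depth $L$.** MSSP is extended to depth by using independent layers with residual multiplier $1/L$. The sum over layers is a second aggregation, and the next result shows that no intervention inside the layers protects its nonlinear part.

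> **Result 4 (Independent layers give an affine network).** Let $h^0=X$ and $h^l=h^{l-1}+F^l(h^{l-1})/L$, with soft routing and $|\varphi|,|\varphi'|\le1$. Suppose that the blocks are independent and almost surely $B$-regular, and that each subspace $\mathcal V_j$ has a rotation-invariant law. Dependence within a block is unrestricted. Then, averaging over $X$ and the weights,
> $$\mathbb E\|(h^L)^{\ge2}\|^2\le C_B\big(L^{-1}+N^{-1/2}\big).$$

The blocks need not be centered, so the residual stream may move by order one. The result covers amplified, tied and transposed Gaussian blocks, conditioned on regularity.

**Delayed learning.** Consider the XOR data set with label $+1$ on $\pm e_1$ and label $-1$ on $\pm e_2$, and the loss $\mathcal L=\frac18\sum_{\mu=1}^4(\hat y_\mu-y_\mu)^2$. The embedding has independent standard Gaussian columns $X,X'$. The readout starts at zero, as it does by default in the experiments of Vankadara et al. All weights are trained with full batches and no weight decay. Put
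$$\xi=\tfrac14\sum_\mu y_\mu F(W^1x_\mu)\quad\text{at initialization.}$$

> **Result 5 (Delay).** Let the block be soft-routed and $B$-regular at initialization, with $\varphi\in C^2$, $|\varphi|,|\varphi'|\le1$ and $0<S_{\rm nl}\le1$.
>
> **(a)** Train by gradient descent with rates $\eta\gamma_W$, or by Adam with rates $\eta_W$ and constants $\epsilon_W$ satisfying $\eta_W/\epsilon_W\le\eta\gamma_W$. With probability at least $1-S_{\rm nl}/2-2e^{-N/2}$,
> $$\max_\mu|\hat y_\mu|\le C_BS_{\rm nl}^{1/4}\qquad\text{at all steps }\ t\le c_B\,\eta^{-1}\log(1/S_{\rm nl}).$$
>
> **(b)** Conversely, suppose that initially $\|X\|,\|X'\|\le2$, $\xi\neq0$, and $\|\frac14\sum_\mu y_\mu f(W^1x_\mu)\|\ge\delta>0$, where $f=(f_j)_j$. Gradient flow with rates $\gamma_W$ lowers the loss by $c_{B,\delta}>0$ within time $C_{B,\delta}\log(2+1/\|\xi\|)$.

The Adam scalings of MSSP satisfy the condition in (a) with $\eta=O(1)$. Under the hypotheses of Result 5, inequality (2) shows that every Regime II initialization with bounded experts stalls for $\Omega(\log N)$ steps. Inequality (1) gives the same conclusion in Regime III when $A$ and $\nu$ are bounded and $\tau\le N^{-\Omega(1)}$.

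## 6 Discussion and Future Work

For a stable block that stays nonlinear, the two interventions of MSSP correspond to the two terms of one sharp inequality. MSSP has the smallest possible order of amplitude in Regime II. Among bounded experts, it has the smallest possible order of tying in Regime III. The pattern of tying is still free, and Result 2 shows that sparse patterns use a given maximal overlap much better than noisy copies. Whether they also help experts specialize is open.

**Limitations.** The block input is Gaussian and independent of the block, so initializations adapted to the embedding or the data are not covered. Desideratum 2 strengthens the MSSP desiderata. Desideratum 1 measures the linearized response to an isotropic backward signal. Our extremal blocks attain the inequalities, but we do not claim that they satisfy every MSSP desideratum throughout training. Results 3(b), 4 and 5 assume bounded activations. Result 5 relies on full batches and a zero readout, and says nothing about the final loss.

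# Appendix

## A Detailed Related Work

**Scaling theory.** The maximal-update desiderata originate with Yang and Hu (2021). Our regularity condition applies the spectral condition of Yang, Simon and Bernstein (2023) to the stacked experts.

For centered i.i.d. weights at the maximal-local-update scale, the initial residual blocks vanish once the total number of neurons greatly exceeds the embedding width (Chizat, 2025; Chaintron et al., 2026). Results 1 and 4 allow correlated weights. The linear part can then survive, and we identify what the nonlinear part requires. Correlated initializations of deep residual networks are studied by Benning et al. (2026) and by Zhou and Bordelon (2026). The latter use correlations as one way to retain both local feature learning and random residual variation.

**Approximation lower bounds.** Ghorbani et al. (2021) show that random-feature networks with subquadratically many neurons fit essentially only the affine part of a fixed target. Hsu et al. (2021) derive lower bounds for random features from families of targets with small average coherence. Inequality (1) has no fixed target, no randomness assumption and no limit on the number of neurons. Stability of the gradient step takes their place.

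Boix-Adsera (2025) shows that a hard-gated MoE cannot approximate the identity on Gaussian inputs when $KN_e<N/2$ and $M^K\le e^{cN}$. Result 3(a) bounds the size of the experts, and it remains informative for arbitrarily large $K$.

**Borrowed tools.** Lemma B.1 is classical; see Janson (1997). Placing Hadamard matrices on the lines of a design is the method of Wocjan and Beth (2005), and is closely related to the frames of Fickus et al. (2012). We add the output weights that make these frames extremal for (1). The Gaussian coupling in Appendix E is a standard martingale comparison in the spirit of Hajek (1985). The logarithmic gain from selection is familiar from selection-bias bounds such as those of Russo and Zou (2016).

## B Gaussian Preliminaries

Write $g^{=d}$ for the degree-$d$ Hermite component of $g$, so that $g^{\ge2}=\sum_{d\ge2}g^{=d}$. We use two standard facts.

- *Poincaré inequality:* $\operatorname{Var}g(X)\le\mathbb E|\nabla g(X)|^2$.
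- *Hypercontractivity* (Nelson, 1973): $\sum_dr^d\,\mathbb E(g^{=d})^2\le(\mathbb E|g|^{1+r})^{2/(1+r)}$ for $0\le r\le1$.

**Bound on $\nu$.** Cauchy–Schwarz gives
$$\mathbb E\dot f_j^2\ge\big(\mathbb E|\varphi'(|v_j|Z)|\big)^2\big/\ \mathbb E\,\sigma(|q_{i(j)}|Z)^{-2}.$$
The right side is positive and continuous on $\frac12\le|v_j|\le2$, $|q_{i(j)}|\le2$. On this range $\mathbb Ef_j^2$ is bounded. Hence $\nu\le C_\varphi$.

**Lemma B.1.** *Let $g,g'\in L^2$ depend only on the projections of $X$ onto subspaces with overlap $\rho$. Then*
$$|\mathbb E\,g^{=d}g'^{=d}|\le\rho^d\big(\mathbb E(g^{=d})^2\,\mathbb E(g'^{=d})^2\big)^{1/2}.$$
*In particular, $|\mathbb E\,g^{\ge2}g'^{\ge2}|\le\rho^2\big(\mathbb E(g^{\ge2})^2\,\mathbb E(g'^{\ge2})^2\big)^{1/2}$.*

*Proof.* Let $P,P'$ be the two projectors. The degree-$d$ components correspond isometrically to symmetric tensors $T=P^{\otimes d}T$ and $T'=P'^{\otimes d}T'$. Thus $\langle T,T'\rangle=\langle T,(PP')^{\otimes d}T'\rangle$, and $|PP'|_2=\rho$. For the second claim, sum over $d\ge2$ and apply Cauchy–Schwarz. ∎

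**Lemma B.2.** *Let $(u_j,g_j,d_j)$ and $(u'_{j'},g'_{j'},d'_{j'})$ be finite families of vectors in $\mathbb R^N$, functions and nonnegative numbers. Suppose that*
$$|\mathbb E\,g_j^{\ge2}g_{j'}'^{\ge2}|\le\sqrt{d_jd'_{j'}}\ \rho_{jj'}^2$$
*on a set $\mathcal P$ of pairs. Put $D=\frac1N\operatorname{avg}_jd_ju_ju_j^\top$ and define $D'$ likewise. Then*
$$\frac1N\Big|\operatorname{avg}_{j,j'}\mathbf 1_{\mathcal P}\langle u_j,u'_{j'}\rangle\,\mathbb E\,g_j^{\ge2}g_{j'}'^{\ge2}\Big|\le\Big(\frac{|D|_F|D'|_F}{N}\Big)^{1/2}\Big(N\operatorname{avg}_{j,j'}\mathbf 1_{\mathcal P}\,\rho_{jj'}^4\Big)^{1/2}.$$

*Proof.* Apply Cauchy–Schwarz over pairs, and use
$$\operatorname{avg}_{j,j'}d_jd'_{j'}\langle u_j,u'_{j'}\rangle^2=N^2\operatorname{tr}(DD')\le N^2|D|_F|D'|_F.\qquad∎$$

**Lemma B.3.** *Let $\mathcal V,\mathcal W$ have dimension at most two. If $\mathcal V$ has a rotation-invariant law and is independent of $\mathcal W$, then $\mathbb E\rho(\mathcal V,\mathcal W)^4\le48/N^2$.*

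*Proof.* Choose a uniformly random orthonormal basis $(e_a)$ of $\mathcal V$ and any orthonormal basis $(e'_b)$ of $\mathcal W$. Then $\rho^2\le\sum_{a,b}\langle e_a,e'_b\rangle^2$, so $\rho^4\le4\sum_{a,b}\langle e_a,e_b'\rangle^4$. Each $e_a$ is uniform on the sphere, so each of the at most four terms has mean $3/(N(N+2))$. ∎

## C Proof of Result 1

**Inequality (1).** Expand
$$S_{\rm nl}^2=\frac1{NM^2}\sum_{i,i'}\mathbb E\langle F_i^{\ge2},F_{i'}^{\ge2}\rangle .$$
The terms with $i=i'$ contribute at most $A^2/M$.

For the other terms, put $d_j=\nu\,\mathbb E\dot f_j^2\ge\mathbb E(f_j^{\ge2})^2$. By Lemma B.1, Lemma B.2 applies to the cross-expert pairs, with $D=D'=\nu\,\mathbb E\Gamma$. These terms therefore contribute at most $\nu\tau|\mathbb E\Gamma|_F/\sqrt N$. By Jensen's inequality, this is at most $\nu G_2\tau$.

**Inequality (2).** Let $\Sigma$ be the covariance matrix of $F(X)$, so that $\operatorname{tr}\Sigma=NS^2$. Applying the Poincaré inequality to $\langle a,F\rangle$ for every $a$ gives $0\preceq\Sigma\preceq\mathbb EJJ^\top$. Hence
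$$\operatorname{tr}\Sigma^2\le|\mathbb EJJ^\top|_F^2\le NG_1^2 .$$

Define $\mathcal F_i:L^2\to\mathbb R^N$ by $\mathcal F_ig=\mathbb E[(F_i-\mathbb EF_i)g]$, and let $\mathcal F=\operatorname{avg}_i\mathcal F_i$. Then $\mathcal F\mathcal F^*=\Sigma$. Each $\mathcal F_i$ has rank at most $N_e$ and squared Hilbert–Schmidt norm at most $\mathbb E|F_i|^2$. The triangle inequality for the nuclear norm gives
$$\operatorname{tr}\Sigma^{1/2}\le\operatorname{avg}_i\sqrt{N_e\,\mathbb E|F_i|^2}\le A\sqrt{NN_e}.$$
By Hölder's inequality for the eigenvalues of $\Sigma$,
$$N^3S^6=(\operatorname{tr}\Sigma)^3\le(\operatorname{tr}\Sigma^{1/2})^2\operatorname{tr}\Sigma^2\le A^2N^2N_eG_1^2.\qquad∎$$

## D Proof of Result 2

With a zero router, $f_j(h)=g(v_j\cdot h)$, where $g=\varphi/2$. Put $c_2=\mathbb E[g(Z)(Z^2-1)]/\sqrt2$.

**Input weights.** Identify the $N$ coordinates with $\{0,\dots,k-1\}\times\mathbb F_n$. A *line of slope $s\in\mathbb F_n$* is a set $\{(a,sa+b):0\le a<k\}$. The $n$ lines of one slope partition the coordinates. Lines of different slopes meet in at most one point.

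Choose $R$ slopes. On each line of these slopes, place the $k$ rows of a $k\times k$ Hadamard matrix, divided by $\sqrt k$. Each slope then gives an orthonormal basis of $\mathbb R^N$. These $H=RN$ vectors are the $v_j$. They satisfy $\operatorname{avg}_jv_jv_j^\top=I/N$, and $\rho_{jj'}\le1/k$ for $j\ne j'$. Consequently
$$\tau^2\le Nk^{-2}\operatorname{avg}_{j,j'}\langle v_j,v_{j'}\rangle^2=k^{-2}.$$
List each basis by cycling through its $n$ lines in a fixed order. Cut the list into consecutive groups of $N_e$ vectors. These groups are the experts.

**Output weights for $R\le k$.** Take $u_j=\pm Nv_j$. For any signs, $\Sigma_U=I$ and $A^2=(N/N_e)\,\mathbb Eg(Z)^2$. Averaging $S_{\rm nl}^2$ over independent uniform signs leaves only the diagonal terms, which sum to $\mathbb E(g^{\ge2})^2/R$. Some choice of signs therefore has $S_{\rm nl}^2\ge c_2^2/R$.

**Output weights for $R\ge k$.** For a line $\ell$, let $e_\ell=\mathbf 1_\ell/\sqrt k$. Let $\Pi_s=\sum_\ell e_\ell e_\ell^\top$, summed over the lines of slope $s$. This is a projector of rank $n$ whose range contains the all-ones vector $\mathbf 1$. For $s\ne s'$, exactly $N$ pairs of lines meet, so $\operatorname{tr}\Pi_s\Pi_{s'}=N/k^2=n/k$. The matrix
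$$T=\frac kR\sum_s\big(\Pi_s-\mathbf 1\mathbf 1^\top/N\big)\succeq0$$
therefore satisfies
$$T\mathbf 1=0,\qquad\operatorname{tr}T=N-k\ge N/2,\qquad\operatorname{tr}T^2\le k^2(n/R+n/k)\le2N .$$
Let $P$ be its spectral projector for the interval $(0,8]$. Then $P\mathbf 1=0$, and
$$\operatorname{tr}PT\ge\operatorname{tr}T-\tfrac18\operatorname{tr}T^2\ge N/4 .$$
Set $u_j=NPe_{\ell(j)}$, where $\ell(j)$ is the line that supports $v_j$.

*Regularity.* We have $\Sigma_U=PT\preceq8I$, so the block is $3$-regular.

*Amplitude.* An expert uses every line of its slope equally often, except that at most $N_e$ distinct lines are used once more. Since $P\mathbf 1=0$, its neurons satisfy $|\sum_ju_j|^2\le N^2N_e$. Its activations are independent, because its rows are orthonormal. Thus
$$\mathbb E|F_i|^2=N_e^{-2}\Big(\operatorname{Var}g(Z)\sum_j|u_j|^2+(\mathbb Eg(Z))^2\Big|\sum_ju_j\Big|^2\Big)\le\frac{N^2}{N_e}\,\mathbb Eg(Z)^2,$$
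and $A^2\le(N/N_e)\,\mathbb Eg(Z)^2$.

*Nonlinear signal.* The variables $Y_m=(X_m^2-1)/\sqrt2$ are orthonormal and of Hermite degree two. Since $\mathbb E[f_jY_m]=c_2v_{jm}^2$, we have $\mathbb E[f_jY]=c_2e_{\ell(j)}/\sqrt k$. Hence $\mathbb E[FY^\top]=c_2PT/\sqrt k$. Bessel's inequality gives
$$S_{\rm nl}^2\ge\frac{c_2^2\,|PT|_F^2}{kN}\ge\frac{c_2^2}k\Big(\frac{\operatorname{tr}PT}N\Big)^2\ge\frac{c_2^2}{16k}. \tag{5}$$
The two cases together prove (a).

**Optimal constants.** First take $R=1$ and $u_j=Nv_j$. For $g(z)=z$, the block is the identity, so $S=G_1=1$ and $A^2=N/N_e$. This gives equality in (2). For $g(z)=(z^2-1)/\sqrt2$, we have $\tau=0$ and $S_{\rm nl}^2=1=A^2/M$. This gives equality in (1) through its first term.

For the second term, keep this quadratic $g$, for which $c_2=1$ and $\nu=\frac12$. Use the second construction with $R=n$. Two points with different first coordinates lie on exactly one common line. Two distinct points with the same first coordinate lie on none. Hence $T$ is block diagonal with $k$ blocks $I_n-\mathbf 1\mathbf 1^\top/n$, and $P=T=\Sigma_U$. The first inequality in (5) gives
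$$S_{\rm nl}^2\ge(1-1/n)/k.$$

Also $\mathbb E\dot f_j^2\dot f_{j'}^2=4(1+2\rho_{jj'}^2)$. Bounding the terms $j=j'$ separately by $|u_j|\le N$, we get
$$G_2^2=\frac4{N^3}\operatorname{avg}_{j,j'}(1+2\rho_{jj'}^2)\langle u_j,u_{j'}\rangle^2\le4\Big(1+\frac2{k^2}+\frac2n\Big).$$
Let $k\to\infty$ and $n/k\to\infty$. Then $A^2/M\le1/n=o(1/k)$ and $\nu G_2\tau\le(1+o(1))/k$, while $S_{\rm nl}^2\ge(1-o(1))/k$. This proves (b). ∎

## E Proof of Result 3

Let $\theta$ satisfy $\mathbb P(Z>\theta)=p$, and put $\psi'=N_e-1+\mathbb E[Z^2\mid Z>\theta]$.

**Size of $\psi$.** Among events of probability $p$, the upper tail maximizes the conditional mean of a $\chi^2_{N_e}$ variable. Thus $\psi'\le\psi$. Jensen's inequality gives
$$e^{\psi/4}\le p^{-1}\,\mathbb Ee^{\chi^2_{N_e}/4}=2^{N_e/2}/p .$$
In the other direction, $\mathbb E[Z^2\mid Z>\theta]\ge\max(\frac12,\theta_+^2)$, and $\theta_+^2\ge\log(1/p)-C$ for a universal $C$. Hence $\psi'\asymp\psi\asymp N_e+\log(1/p)$.

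### E.1 Part (a)

**A Gaussian coupling.** Let $W,W'$ be independent Brownian motions in $\mathbb R^N$, with $W_1=X$. Itô's formula for the martingale $\mathbb E[\Phi(X)\mid W_t]$ gives $\Phi(X)=\int_0^1D_t\,dW_t$, where $D_t=\mathbb E[\nabla\Phi(X)\mid W_t]$ satisfies $|D_t|_2\le1$. Put
$$\Xi=\int_0^1D_t\,dW_t+\int_0^1(I-D_tD_t^\top)^{1/2}\,dW'_t .$$
By Lévy's characterization, $\Xi\sim\mathcal N(0,I_N)$. Moreover $\mathbb E[\Xi\mid W]=\Phi(X)$.

**The bound.** Let $P_i$ project onto the column space of $W^{{\rm out},i}$. Then
$$\mathbb E\langle F,\Phi\rangle=\mathbb E\,\frac1K\sum_{i\in\mathcal K}\langle F_i,P_i\Xi\rangle\le A_K\sqrt N\,\Big(\mathbb E\,\frac1K\sum_{i\in\mathcal K}|P_i\Xi|^2\Big)^{1/2}.$$
For every $t\ge0$,
$$\frac1K\sum_{i\in\mathcal K}|P_i\Xi|^2\le t+\frac1K\sum_{i=1}^M\big(|P_i\Xi|^2-t\big)_+ .$$
The right side has mean at most $t+p^{-1}\mathbb E(\chi^2_{N_e}-t)_+$. This equals $\psi$ when $t$ is the upper $p$-quantile of $\chi^2_{N_e}$, which proves (3).

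**Attainment.** Let $V_i\in\mathbb R^{N_e\times N}$ have independent $\mathcal N(0,1/N)$ entries. Put $F_i(h)=(N/\psi)V_i^\top V_ih$, and select the $K$ largest values of $|V_ih|$.

Given $h\neq0$, the vectors $z_i=V_ih/\|h\|$ are independent standard Gaussians. Splitting $V_i$ along $h$ and $h^\perp$ gives
$$F_i(h)=\psi^{-1}\big(|z_i|^2h+|z_i|\,|h|\,\omega_i\big),$$
where the $\omega_i$ are independent standard Gaussians in $h^\perp$, independent of the $z_i$. Let $\zeta=\frac1K\sum_{i\in\mathcal K}|z_i|^2$. Averaging also over the weights,
$$\mathbb E\|F(X)-X\|^2=\mathbb E\Big(\frac\zeta\psi-1\Big)^2+\frac{(N-1)\,\mathbb E\zeta}{K\psi^2},\qquad\mathbb EA_K^2=\frac{(N-1)\,\mathbb E\zeta}{\psi^2}+O_{N_e,p}(1).$$
By the law of large numbers for tail means, $\zeta\to\psi$ in probability. The convergence holds in $L^2$, because $\zeta\le p^{-1}\operatorname{avg}_i|z_i|^2$ has bounded fourth moment. This proves the claim.

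For a linear router, select by the first coordinate of $V_ih$ and replace $\psi$ by $\psi'$ throughout. ∎

### E.2 Part (b)

Put $\lambda=\log(e/p)$ and $m_i(h)=p^{-1}\mathbf 1\{q_i\cdot h>\theta\}$.

**Correlations of thresholded functions.** Suppose that $|g|\le m_i$. Then $\mathbb Eg^2\le1/p$. Hypercontractivity with $r=1/\lambda$ also gives
$$\sum_d\lambda^{-d}\,\mathbb E(g^{=d})^2\le p^{-2r/(1+r)}\le e^2 .$$
Let $g,g'$ be two such functions, possibly for different experts, that depend on subspaces with overlap $\rho$. Lemma B.1 bounds $|\mathbb E\,g^{\ge2}g'^{\ge2}|$ by $\rho^2/p$. If $\rho\le1/\lambda$, it also bounds it by $e^2\lambda^2\rho^2$, because $\rho^d\le(\rho\lambda)^2\lambda^{-d}$ for $d\ge2$. For either choice of $\Lambda$, cross-expert pairs therefore satisfy
$$|\mathbb E\,g^{\ge2}g'^{\ge2}|\le\Lambda\rho^2,\qquad\text{and in addition}\qquad\mathbb E(g^{=1})^2\le\Lambda. \tag{6}$$

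**The thresholded block.** Let $\tilde F=\operatorname{avg}_im_iF_i$. Since $\|F_i\|\le\bar A$, the same-expert terms in $\mathbb E\|\tilde F^{\ge2}\|^2$ contribute at most $\bar A^2/(pM)=\bar A^2/K$. For the other terms, apply Lemma B.2 to the functions $m_{i(j)}f_j$ with $d_j=\Lambda$. This gives
$$\mathbb E\|\tilde F^{\ge2}\|^2\le\bar A^2/K+\Lambda B^2\tau .$$

**From thresholds to top-$K$.** The top-$K$ set and the set of logits above $\theta$ are nested. The latter has $K\bar m$ elements, where $\bar m=\operatorname{avg}_im_i$. Hence $\|F-\tilde F\|\le\bar A\,|\bar m-1|$, and $\mathbb E\bar m=1$.

By (6), the degree-one part of $\bar m$ has variance at most $\Lambda|\operatorname{avg}_iq_i|^2\le\Lambda B^2/N$. The higher degrees contribute at most
$$1/K+\Lambda\operatorname{avg}_{i,i'}\langle q_i,q_{i'}\rangle^2\le1/K+\Lambda B^2/N .$$
Inequality (4) now follows from $S_{\rm nl}^2\le2\,\mathbb E\|\tilde F^{\ge2}\|^2+2\bar A^2\operatorname{Var}\bar m$. ∎

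## F Proof of Result 4

Each block is $\kappa$-Lipschitz with $\kappa=2B^2$, and $\|h^L-X\|\le B$. The latter bound settles the case $L<2\kappa$, so assume $L\ge2\kappa$.

**An affine comparison stream.** For fixed weights, define $y^0=X$ and
$$r^l=\big(F^l(y^{l-1})\big)^{\ge2},\qquad y^l=y^{l-1}+\tfrac1L\big(F^l(y^{l-1})-r^l\big).$$
Each $y^l$ is affine in $X$. By Gaussian integration by parts, its linear part is
$$T_l=\big(I+\tfrac1L\mathbb E_X\nabla F^l(y^{l-1})\big)T_{l-1},\qquad T_0=I.$$
Thus $|T_l|_2\le e^\kappa$ and $|T_l^{-1}|_2\le e^{2\kappa}$. The matrix $T_l$ depends only on the first $l$ blocks.

**The remainders are nearly orthogonal.** A neuron of layer $l$, evaluated at $y^{l-1}$, is bounded by one and depends only on the projection of $X$ onto $T_{l-1}^\top\mathcal V_j$. For any invertible $T$, the definition of overlap gives
$$\rho(T^\top\mathcal V,\mathcal W)\le|T|_2\,|T^{-1}|_2\ \rho(\mathcal V,T\mathcal W).$$
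Take $T=T_{l-1}$ and $\mathcal V=\mathcal V_j$. Take $\mathcal W=T_{m-1}^\top\mathcal V_{j'}$ for a neuron $j'$ of a layer $m<l$. Then $T\mathcal W$ is independent of $\mathcal V_j$. By Lemma B.3, the overlap on the left has fourth moment at most $48e^{12\kappa}/N^2$.

Lemma B.2 with $d_j=d'_{j'}=1$, followed by Jensen's inequality over the weights, now yields
$$\tfrac1N\big|\mathbb E\langle r^l,r^m\rangle\big|\le7B^2e^{6\kappa}N^{-1/2}.$$
Also $\mathbb E\|r^l\|^2\le B^2$. Hence, for every $l\le L$,
$$\mathbb E\Big\|\frac1L\sum_{m\le l}r^m\Big\|^2\le\varepsilon^2:=\frac{B^2}L+\frac{7B^2e^{6\kappa}}{\sqrt N}.$$

**Comparison.** We have
$$h^l-y^l=\frac1L\sum_{m\le l}\big(F^m(h^{m-1})-F^m(y^{m-1})\big)+\frac1L\sum_{m\le l}r^m .$$
So $a_l=(\mathbb E\|h^l-y^l\|^2)^{1/2}$ satisfies $a_l\le\frac\kappa L\sum_{m<l}a_m+\varepsilon$. The discrete Grönwall inequality gives $a_L\le e^\kappa\varepsilon$. Since $y^L$ is affine in $X$, the result follows. ∎

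## G Proof of Result 5

**The training metric.** Measure a parameter change by $\|\Delta\|_\gamma^2=\sum_W|\Delta W|_F^2/\gamma_W$. Explicitly,
$$\|\Delta\|_\gamma^2=\frac{|\Delta W^1|_F^2}N+N\operatorname{avg}_i|\Delta q_i|^2+N\operatorname{avg}_j|\Delta v_j|^2+\frac{\operatorname{avg}_j|\Delta u_j|^2}N+\|\Delta w\|^2 .$$
Below, $\nabla\mathcal L$ is the gradient in this metric, and $r$ is the distance from initialization.

A gradient descent step has length $\eta\|\nabla\mathcal L\|_\gamma$. An Adam step is bounded entrywise by $\eta_W/\epsilon_W$ times the absolute value of its first moment. That moment is a convex combination of past Euclidean gradients. For both optimizers, step $t$ therefore has length at most $\eta\max_{s\le t}\|\nabla\mathcal L_s\|_\gamma$.

Work on the event $\|X\|,\|X'\|\le2$, which has probability at least $1-2e^{-N/2}$. The metric dominates the change in each embedded input, and it dominates $\|\cdot\|_{\rm op}$ of the change in each of the three stacked maps. The function $(s,t)\mapsto\sigma(s)\varphi(t)$ is bounded and Lipschitz. On the ball $r\le1$, the vectors $f(W^1x_\mu)$ and $F(W^1x_\mu)$ are thus bounded and Lipschitz functions of the parameters in RMS norm, with constants depending only on $B$.

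Since $\|w\|\le r$, we get $|\hat y_\mu|\le Cr$. The gradient with respect to $w$ is $\frac14\sum_\mu(\hat y_\mu-y_\mu)F(W^1x_\mu)$, which is within $Cr$ of $-\xi$. All other gradients have norm at most $C\|w\|\le Cr$. Hence, for some $C=C_B\ge1$,
$$\big|\,\|\nabla\mathcal L\|_\gamma-\|\xi\|\,\big|\le Cr\qquad\text{whenever }r\le1. \tag{7}$$

**Part (a).** Let $F_{\rm ev}(h)=\frac12(F(h)+F(-h))$, so that $\xi=\frac12(F_{\rm ev}(X)-F_{\rm ev}(X'))$. The centered even part of $F$ contains only Hermite degrees two and higher. Hence $\mathbb E\|\xi\|^2\le S_{\rm nl}^2/2$. By Markov's inequality, $\|\xi\|\le S_{\rm nl}^{1/2}$ with probability at least $1-S_{\rm nl}/2$.

Let $\bar r_t=\max_{s\le t}r_s$. While $\bar r_t\le1$, inequality (7) gives $\bar r_{t+1}\le\bar r_t+\eta(\|\xi\|+C\bar r_t)$. By induction,
$$\bar r_t\le\frac{\|\xi\|}C\big((1+C\eta)^t-1\big)\le S_{\rm nl}^{1/4}\le1\qquad\text{for }\ t\le\frac{\log(1/S_{\rm nl})}{4C\eta}.$$
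Together with $|\hat y_\mu|\le Cr$, this proves (a).

**Part (b).** Constants may now depend on $\delta$. The gradient with respect to the output weights has norm
$$\|w\|\,\Big\|\tfrac14\sum_\mu(\hat y_\mu-y_\mu)f(W^1x_\mu)\Big\| .$$
On a ball $r\le r_0(B,\delta)\le1$, this is at least $\delta\|w\|/2$. On that ball, the loss decrease $\mathcal D=\frac12-\mathcal L$ satisfies
$$\mathcal D=-\tfrac1N\langle w,\nabla_w\mathcal L\rangle+\tfrac18\sum_\mu\hat y_\mu^2\le C\|\nabla\mathcal L\|_\gamma^2 .$$

Along the flow, $\dot{\mathcal D}=\|\nabla\mathcal L\|_\gamma^2$. Since $\xi\ne0$, we have $\mathcal D>0$ at positive times. The speed of the flow is then at most $C\dot{\mathcal D}/\sqrt{\mathcal D}$, so $r\le C\sqrt{\mathcal D}$. By (7), it follows that $\|\xi\|\le C\|\nabla\mathcal L\|_\gamma$. Therefore
$$\frac d{dt}\big(\mathcal D+\|\xi\|^2\big)\ge c\,\big(\mathcal D+\|\xi\|^2\big)$$
as long as the flow stays in the ball. Because $\mathcal D\le\frac12$, the flow reaches $r=r_0$ within time $C\log(2+1/\|\xi\|)$. At that moment $\mathcal D\ge(r_0/C)^2$. ∎
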